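# Exact Minimax Efficiency of Conformal Highest-Density Sets for Individual Treatment Effects under Multivalued Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Li and Zhao showed that weighted conformal highest predictive density (HPD) sets for a counterfactual outcome converge to the oracle set and are asymptotically conditionally valid. Their theorem gives no rate, and it requires a bounded density ratio and a margin condition at every covariate value. We determine both errors to first order, constants included, for analytic conditional densities. One of our function classes contains every Gaussian reproducing kernel Hilbert space. We prove matching local minimax lower bounds, so that a single split conformal procedure is efficient for the symmetric difference and for conditional coverage at once. The weights need not be consistent, and the density ratio may be unbounded. For entire densities, the errors remain $n^{-1/2+o(1)}$ even when the treatment groups have disjoint covariate supports, and we identify the sharp exponent of the extrapolation cost.

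## 1. Introduction

When several treatments are available, an average effect says little about what a particular individual would have experienced under another option. Prediction sets for individual treatment effects (ITE) address this question. Lei and Candès [1] reduced their construction to prediction under covariate shift and applied weighted conformal inference [2].

For multimodal outcomes, the natural target is the HPD set, which is the smallest set with a given conditional coverage. Lei and Wasserman [3] and Izbicki et al. [4] studied conformal approximations to it for identically distributed data. Ge, Li and Zhao [5, Theorem 1] treated multivalued treatments. In a Gaussian reproducing kernel Hilbert space (RKHS) model, they proved that the probability of the symmetric difference from the oracle set is $o(1)$ and that the conditional coverage error is $o_p(1)$.

The closest quantitative result is due to Ohn [6]. Over Hölder classes, without covariate shift, he showed that coverage error behaves like regression error, while shape error behaves like conditional density estimation error. His bounds match up to constants or logarithmic factors. Under covariate shift, minimax rates [7] and efficiency bounds [8] are available for calibrating a fixed score. Without covariates, Samworth and Wand [9] expanded the symmetric-difference risk of a kernel plug-in estimator. Two difficulties remain.

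- **Efficiency.** These results do not identify the smallest attainable error of a conformal HPD set, or say whether one procedure can minimize both errors.
- **Overlap and changes of shape.** Bounded density ratios between all treatment groups are a strong requirement. Moreover, for a scalar outcome, the margin conditions of [5, 6] prevent the HPD set from splitting into two intervals as the covariate varies.

We retain the weighted HPD construction and fit the density by least squares with polynomials of degree $m=O(\log n)$. Here $n$ is the size of the group receiving the treatment of interest, and $d$ is the covariate dimension. Our contributions are as follows.

- **Exact risks.** The two errors have orders $\sqrt{m^{d+1}/n}$ and $\sqrt{m^d/n}$, and we compute their leading constants. One integrability condition replaces the overlap and margin assumptions.
- **Matching lower bounds.** No procedure improves the first constant in the local minimax sense, and no locally uniformly consistent procedure improves the second. To our knowledge, these are the first exact minimax constants for conformal HPD sets, with or without covariate shift.
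- **Removal of overlap.** For entire densities, both conclusions of [5] hold for every target covariate distribution.

Exact constants for estimating analytic functions go back to [10, 11], where the key fact is that bias can be made negligible at no first-order cost. Polynomial extrapolation of such functions is studied in [12, 13], and minimax extrapolation beyond overlap in [14]. We build on these ideas. Our smoothness scale is that of [5], so our results do not subsume the Hölder theory of [6].

Section 2 sets up the problem. Section 3 presents the procedure and the theorems, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Background

### 2.1 Potential Outcomes and Problem Formulation

We observe independent copies of $(X,T,Y)$. The covariate lies in a compact set $\mathcal X\subset\mathbb R^d$, $d\ge1$, the treatment takes finitely many values, and the potential outcomes lie in $\mathcal Y=[-1,1]$.

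**Assumption 1** (SUTVA). There is no interference, and $Y=Y(T)$.

**Assumption 2** (Unconfoundedness). Each $Y(a)$ is independent of $T$ given $X$.

Fix treatments $a\ne t$ and condition on the treatment labels. Let $n$ be the size of group $a$, and put $P=P_{X\mid T=a}$ and $Q=P_{X\mid T=t}$. Any other target law on $\mathcal X$ may serve as $Q$. Let $f(y|x)$ be the conditional density of $Y(a)$, and write $F_x(A)=\int_A f(y|x)\,dy$. For $\alpha\in(0,1)$, the oracle level and set are
$$q(x)=\inf\{u:F_x(f(\cdot|x)\le u)\ge\alpha\},\qquad C^*(x)=\{y:f(y|x)>q(x)\}.$$
For a data-dependent set $\tilde C$, define
$$R_{\rm sh}(\tilde C,f)=\mathbb E\!\int F_x\big(\tilde C(x)\triangle C^*(x)\big)\,dQ(x),\qquad R_{\rm cov}(\tilde C,f)=\mathbb E\!\int\big|F_x(\tilde C(x))-(1-\alpha)\big|\,dQ(x).$$
The first risk is the probability that [5, Theorem 1] shows to be $o(1)$. Convergence of the second to zero implies asymptotic conditional validity. For a new unit $(X,t,Y)$, the set $\tilde C(X)-Y$ contains the ITE $Y(a)-Y(t)$ exactly when $\tilde C(X)$ contains $Y(a)$.

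### 2.2 Weighted Conformal Prediction

Given calibration scores $V_i=V(X_i,Y_i)$ and weights $W_i=\hat w(X_i)\ge0$, the weighted threshold is
$$\hat\beta(x)=\inf\Big\{\beta\in\mathbb R:\ \hat w(x)+\sum_iW_i\mathbf 1\{V_i\le\beta\}\ge\alpha\Big(\hat w(x)+\sum_iW_i\Big)\Big\}.\tag{1}$$
If $Q\ll P$ and $\hat w$ equals $w=dQ/dP$, then $\{y:V(x,y)\ge\hat\beta(x)\}$ has marginal coverage at least $1-\alpha$ at every sample size [2]. Our procedure inherits this guarantee whether or not the model below is correct.

## 3. Methodology and Theory

### 3.1 The Weighted Conformal Procedure

- **Step 1 (Splitting and fitting).** Divide group $a$ into $n_{tr}$ training and $n_{ca}$ calibration observations. Compute the estimate $\hat f$ of Section 3.2 and choose weights $\hat w$.
- **Step 2 (Scores).** Use the HPD score of [4] in the form
$$V(x,y)=1-\int_{\{z:\hat f(z|x)>\hat f(y|x)\}}\max\{\hat f(z|x),0\}\,dz .$$
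If $\hat f(\cdot|x)$ is constant, put $V(x,y)=(1+y)/2$.
- **Step 3 (Threshold).** Compute $\hat\beta(x)$ from (1).
- **Step 4 (Prediction set).** With $C_\beta(x)=\{y:V(x,y)\ge\beta\}$, return $\hat C(x)=C_{\hat\beta(x)}(x)$.

### 3.2 Estimating an Analytic Conditional Density

Let $\Pi_k$ and $\mathcal P_k$ be the polynomials of total degree at most $k$ in $x$ and in $(x,y)$, respectively. Let $\varphi(k)>0$, $k\ge1$, be such that $\varphi(k)/k$ is nondecreasing. For functions on $\mathcal X\times\mathcal Y$, define
$$\|g\|_\varphi=\|g\|_\infty+\sup_{k\ge1}e^{\varphi(k)}\inf_{h\in\mathcal P_k}\|g-h\|_\infty .$$
Let $\mathcal F_\varphi$ be the set of conditional densities with finite norm. A function that is real analytic near a box containing $\mathcal X\times\mathcal Y$ has finite norm for $\varphi(k)=ck$ with some $c>0$. The Gaussian case corresponds to
$$\varphi_G(k)=k\max\{1,\tfrac12\log k-\sqrt{\log k}\}.$$

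**Proposition 1.** *Every element of a Gaussian RKHS on $\mathcal X\times\mathcal Y$, of any bandwidth, has finite $\varphi_G$-norm. If $\mathcal X$ has positive Lebesgue measure, no such element is a conditional density.*

Thus the RKHS membership in [5, Assumption 6] must be relaxed for continuous covariates. In [5] it serves only to obtain uniform consistency. The class $\mathcal F_{\varphi_G}$ is a suitable enlargement: it contains $\frac12+g-\frac12\int g\,dy$ for every RKHS element with $\|g\|_\infty<1/4$.

Set
$$m=\min\{k:e^{\varphi(k)}\ge\sqrt n\log n\},\qquad \rho_{\rm sh}=\sqrt{m^{d+1}/n},\qquad\rho_{\rm cov}=\sqrt{m^d/n}.$$
Then $m\to\infty$ and $m=O(\log n)$, and $m=o(\log n)$ if $\varphi(k)/k\to\infty$. For $\varphi_G$ we have $m\sim\log n/\log\log n$, so neither a bandwidth nor an RKHS norm needs to be known.

Let $\psi_0,\psi_1,\dots$ be the orthonormal Legendre polynomials on $\mathcal Y$. Let $\hat f_j$ be a least-squares fit of $\psi_j(Y_i)$ on $X_i$ over $\Pi_{m-j}$ in the training sample, and put
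$$\hat f(y|x)=\tfrac12+\sum_{j=1}^m\hat f_j(x)\psi_j(y).$$
This minimizes the least-squares criterion of Sugiyama et al. [15] over $\mathcal P_m$. It is also a series estimator of the type in [16].

### 3.3 Exact Asymptotic Efficiency

The covariate distribution enters through the reciprocal Christoffel function and its partial sums,
$$K_k(x)=\sup\{g(x)^2:g\in\Pi_k,\ \mathbb E_Pg^2\le1\},\qquad S_k(x)=\sum_{j=0}^{k-1}K_j(x).$$
Write $\omega(y)=1/(\pi\sqrt{1-y^2})$, and let $|A|$ denote Lebesgue measure. The local margin constant is
$$M(x)=1\vee\sup_{s>0}s^{-1}\big|\{y:|f(y|x)-q(x)|\le s\sqrt{\omega(y)}\}\big| .$$
Call $x$ *regular* if the equation $f(y|x)=q(x)$ has only interior solutions $y_1,\dots,y_J$, with slopes $\gamma_r=|\partial_yf(y_r|x)|>0$. Finiteness of $M(x)$ implies regularity. Indeed, a critical solution gives the set above measure at least $cs^{1/2}$ for small $s$, and a boundary solution gives it measure at least $cs^{4/5}$. At a regular point define
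$$\theta_r=\frac{\gamma_r^{-1}}{\sum_i\gamma_i^{-1}},\qquad v_r=\frac1{\gamma_r^2}\sum_{i=1}^J(\mathbf 1\{i=r\}-\theta_i)^2\omega(y_i),\qquad\kappa(x)=q(x)^{3/2}\sum_{r=1}^J\sqrt{v_r}.$$
The triangle inequality and the limit $s\to0$ give $\kappa\le2q^{3/2}\sum_r\sqrt{\omega(y_r)}/\gamma_r\le q^{3/2}M$.

**Assumption 3.** $f\in\mathcal F_\varphi$.

**Assumption 4.** The split satisfies $n_{ca}/n\to0$ and $m^dn_{ca}/n\to\infty$; for example, $n_{ca}=\lceil n/\sqrt m\rceil$. The function $\hat w$ depends only on the training covariates and the covariates of other groups. When scaled so that $\mathbb E_P\hat w=1$, it satisfies $\mathbb E_P\hat w^2+\mathbb E_Q\hat w\le B$ for a constant $B$.

**Assumption 5.** Either (a) $\varphi(k)/k\to\infty$ and $P$ has a nonzero absolutely continuous part, or (b) $\mathcal X$ is a convex body on which $P$ has an almost everywhere positive density.

**Assumption 6.** $Q\ll P$, $\mathbb E_PM<\infty$, and the family $\{M\sqrt{K_k/k^d}:k\ge1\}$ is uniformly integrable under $Q$.

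Assumption 4 admits constant weights, the true ratio when $\mathbb E_Pw^2<\infty$, and ratio estimates clipped to a fixed compact subinterval of $(0,\infty)$. The uniform integrability in Assumption 6 holds in each of two cases.

- $\mathbb E_P(wM)^2<\infty$. This follows from Cauchy–Schwarz, since $\mathbb E_PK_k\le\dim\Pi_k$.
- $\mathcal X=[-1,1]^d$, the density of $P$ is bounded below, and $\mathbb E_Q[M\sqrt{\omega_d}]<\infty$, where $\omega_d(x)=\prod_i\omega(x_i)$. Here $K_k\le Ck^d\omega_d$ by (A.1) below.

The derivative bound in [5, Assumption 7] excludes critical solutions. If also $f(\pm1|x)\ne q(x)$ for all $x$, then $M$ is bounded by Lemma 6, and a bounded density ratio implies Assumption 6.

Define
$$\Gamma_{\rm sh}=\sqrt{\frac2{\pi n}}\;\mathbb E_Q\big[\kappa\sqrt{S_m}\big],\qquad\Gamma_{\rm cov}=\sqrt{\frac{2\alpha(1-\alpha)}{\pi n}}\;\mathbb E_Q\sqrt{K_m},$$
and let $\mathcal U_n=\{g\in\mathcal F_\varphi:\|g-f\|_\varphi\le1/\log n\}$. In the lower bounds, a procedure may be randomized, may know $P$ and $Q$, and may use the data of every group. The outcome laws of the other groups are held fixed.

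**Theorem 1 (Exact Asymptotic Efficiency).** *Let Assumptions 1–6 hold.*

*(i) The conformal set satisfies*
$$R_{\rm sh}(\hat C,f)=\Gamma_{\rm sh}+o(\rho_{\rm sh}),\qquad R_{\rm cov}(\hat C,f)=\Gamma_{\rm cov}+o(\rho_{\rm cov}).$$

*(ii) Suppose $f>0$. Every sequence of procedures $\tilde C$ satisfies*
$$\sup_{g\in\mathcal U_n}R_{\rm sh}(\tilde C,g)\ge\Gamma_{\rm sh}-o(\rho_{\rm sh}).$$
*If the left side tends to zero, then also*
$$\sup_{g\in\mathcal U_n}R_{\rm cov}(\tilde C,g)\ge\Gamma_{\rm cov}-o(\rho_{\rm cov}).$$

*(iii) If every $x\in\mathcal X$ is regular, then (i) holds with each risk replaced by its supremum over $\mathcal U_n$. Thus $\hat C$ attains both lower bounds.*

Some restriction is needed for the coverage bound. As Ohn [6] observes, a fine union of intervals can have nearly exact coverage without using any data.

**Corollary 1.** *Suppose in addition that $\mathcal X=[-1,1]^d$ and that $P$ has a density $p>0$ almost everywhere. Then*
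$$\frac{\Gamma_{\rm sh}}{\rho_{\rm sh}}\to\sqrt{\frac2{\pi(d+1)!}}\;\mathbb E_Q\Big[\kappa\sqrt{\frac{\omega_d}{p}}\Big],\qquad\frac{\Gamma_{\rm cov}}{\rho_{\rm cov}}\to\sqrt{\frac{2\alpha(1-\alpha)}{\pi\,d!}}\;\mathbb E_Q\sqrt{\frac{\omega_d}{p}} .$$

The coverage constant does not involve $f$, and neither constant involves $\hat w$. Correct weights provide finite-sample marginal validity, but they do not affect either risk to first order. The split does matter: the proof shows that equal training and calibration samples multiply both leading terms by $\sqrt2$.

### 3.4 Weak and Absent Overlap

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) Suppose that $Q\ll P$ or that Assumption 5(a) holds. Then $R_{\rm cov}(\hat C,f)\to0$. If $f(\cdot|x)$ is nonconstant for $Q$-almost every $x$, then also $R_{\rm sh}(\hat C,f)\to0$.*

*(ii) For arbitrary $P$ and $Q\ll P$,*
$$R_{\rm cov}(\hat C,f)\le C\|w\|_{L_2(P)}\rho_{\rm sh},\qquad R_{\rm sh}(\hat C,f)\le C\|wM\|_{L_2(P)}\rho_{\rm sh}.$$
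*Under Assumption 5(a), for arbitrary $Q$,*
$$R_{\rm cov}(\hat C,f)\le n^{-1/2+o(1)},\qquad R_{\rm sh}(\hat C,f)\le n^{-1/2+o(1)}\,\mathbb E_QM.$$

*(iii) Suppose that $\varphi(k)/k\to\infty$, that $\mathbb E_QM<\infty$, and that $P$ is carried by a convex body $\mathcal E\subset\mathcal X$ on which it has an almost everywhere positive density. Put*
$$\Lambda=\sup\{\ell(x):x\in\operatorname{supp}Q,\ \ell\text{ affine},\ |\ell|\le1\text{ on }\mathcal E\}\ge1 .$$
*Both risks of $\hat C$ are at most*
$$n^{-1/2}\big(\Lambda+\sqrt{\Lambda^2-1}+o(1)\big)^m,\tag{2}$$
*and this holds uniformly over $\mathcal U_n$ if every $x$ is regular. If $f>0$, then $\sup_{g\in\mathcal U_n}R_{\rm sh}(\tilde C,g)$ is bounded below by an expression of the form (2) for every procedure.*

Part (i) gives both conclusions of [5, Theorem 1] for our estimator without the density ratio bound or the margin condition. Without overlap, identification rests on analyticity throughout $\mathcal X$, which the observed data cannot verify.

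## 4. Illustrative Examples

The examples below are analytical; we report no simulations.

**A set that splits.** Take $d=1$, and suppose a gap opens in the HPD set at $x=0$ with local form $f(y|x)-q(x)=y^2-x$. Its contribution to $M(x)$ has order $|x|^{-1/2}$. A uniform margin condition fails. The singularity is integrable, however, so Assumption 6 permits it when the covariate densities are bounded above and below.

**Allocation among treatments.** Let the target be a population with positive density $p_X$ on the cube, and assign treatment $a$ with probability $e_a(x)$, bounded away from zero. Suppose every point is regular and $\kappa_a>0$ for each treatment. By Corollary 1, the sum of the leading shape risks is proportional to
$$\int\sqrt{\omega_d\,p_X}\,\sum_a\kappa_a\,e_a^{-1/2}\,dx .$$
By Hölder's inequality, this is minimized by $e_a(x)\propto\kappa_a(x)^{2/3}$. The corresponding sum of coverage risks is minimized by equal allocation.

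**Disjoint groups.** Let $P$ be uniform on $[-1,0]$, let $Q$ be uniform on $[0,1]$, and take $\varphi=\varphi_G$. Then $\Lambda=3$. For positive, everywhere regular $f$, the local minimax shape risk is $n^{-1/2}(3+2\sqrt2+o(1))^{\log n/\log\log n}$.

## 5. Conclusion

For analytic conditional densities, a single conformal threshold suffices to attain the exact minimax constants for shape and for conditional coverage under covariate shift. The results concern a specific estimator, a scalar outcome on an interval, and a given $\varphi$. Since $m$ grows slowly, the limits in Corollary 1 may be approached slowly. We have not obtained adaptation to $\varphi$ or exact constants without overlap.

## References

1. L. Lei and E. Candès. Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B*, 2021.
2. R. Tibshirani, R. Barber, E. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
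3. J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B*, 2014.
4. R. Izbicki, G. Shimizu and R. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.*, 2022.
5. L. Ge, G. Li and H. Zhao. Asymptotically efficient conformal inference for individual treatment effects under multivalued treatments. arXiv:2611.32182.
6. I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
7. R. Isaev, A. Conrad, D. Belomestny, E. Moulines and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
8. M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
9. R. Samworth and M. Wand. Asymptotics and optimal bandwidth selection for highest density region estimation. *Ann. Statist.*, 2010.
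10. Y. Golubev, B. Levit and A. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 1996.
11. E. Guerre and A. Tsybakov. Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields*, 1998.
12. L. Demanet and A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601.
13. D. Batenkov, L. Demanet and H. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749.
14. *Extrapolation beyond overlap: minimax risk and model sensitivity.* arXiv:2612.45279.
15. M. Sugiyama et al. Least-squares conditional density estimation. *IEICE Trans. Inf. Syst.*, 2010.
16. R. Izbicki and A. Lee. Converting high-dimensional regression to high-dimensional conditional density estimation. *Electron. J. Stat.*, 2017.
17. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
18. J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 2002.
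19. Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
20. J. Breuer, Y. Last and B. Simon. The Nevai condition. *Constr. Approx.*, 2010.
21. R. Bardenet and A. Hardy. Monte Carlo with determinantal point processes. *Ann. Appl. Probab.*, 2020.
22. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
23. A. Kroó and D. Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canad. J. Math.*, 2013.
24. T. Rivlin and H. Shapiro. A unified approach to certain problems of approximation and minimization. *J. SIAM*, 1961.
25. I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.

## Appendix: Proofs

We first prove eight lemmas and then the results of Section 3. Throughout, $n$ is large. In Lemmas 1–5, constants do not depend on $x$ and depend on $f$ only through a bound on $\|f\|_\varphi$. Put
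$$e_x=\hat f(\cdot|x)-f(\cdot|x),\qquad\nu=P\otimes dy .$$
Note that $\int e_x\,dy=0$. Unmarked norms and inner products of functions are those of $L_2(\nu)$, and $\mathbb E_c$ denotes expectation given all covariates outside the calibration sample.

We use the following facts on Legendre polynomials [17, Theorems 7.3.3 and 8.21.2, and the Christoffel–Darboux formula]. First,
$$\psi_j^2\le j+1,\qquad\psi_j^2\le C\omega.\tag{A.1}$$
Second, $L_k(y,z)=\sum_{j=1}^k\psi_j(y)\psi_j(z)$ satisfies, uniformly for $y,z$ in a compact subset of $(-1,1)$,
$$L_k(y,y)=k\omega(y)+o(k),\quad|y-z|\,|L_k(y,z)|\le C,\quad\int_{-1}^1(y'-y)^2L_k(y,y')^2dy'\le C.\tag{A.2}$$

Let $f^{(k)}\in\mathcal P_k$ be a best uniform approximation to $f$. For $j\ge k$ we have $\varphi(j)\ge\varphi(k)+(j-k)\varphi(1)$. Applying Markov's polynomial inequality to $f^{(j+1)}-f^{(j)}$ and summing gives, for $i=0,1,2$,
$$\|\partial_y^i(f-f^{(k)})\|_\infty\le Ck^{2i}e^{-\varphi(k)}\|f\|_\varphi,\qquad\|\partial_y^if\|_\infty\le C\|f\|_\varphi.\tag{A.3}$$
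This holds for any function of finite norm. By Bernstein's theorem, $f(\cdot|x)$ is analytic. Hence it is either constant or has finite level sets, and in the latter case $F_x(C^*(x))=1-\alpha$. Also $q\ge\alpha/2$, since $\alpha\le F_x(f\le q)\le2q$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *For $\beta\in(0,1)$, the set $\{y:V(x,y)=\beta\}$ is null, $\hat f\ge\beta/2$ on $C_\beta(x)$, and*
$$F_x(C_\beta)=1-\beta-\int_{C_\beta}e_x.\tag{A.4}$$
*For every $\beta$,*
$$|F_x(C_\beta)-(1-\alpha)|\le\|e_x\|_1+C(|\beta-\alpha|\wedge1).$$
*If $f(\cdot|x)$ is nonconstant, then*
$$F_x(C_\beta\triangle C^*)\le2F_x(|f-q|\le|e_x|)+\|e_x\|_1+C(|\beta-\alpha|\wedge1).\tag{A.5}$$

**Proof.** If the polynomial $\hat f(\cdot|x)$ is nonconstant, then $C_\beta=\{\hat f\ge u\}$ for the unique $u>0$ at which this set has $\hat f$-mass $1-\beta$. Its complement has mass $\beta\le2u$. If $\hat f(\cdot|x)$ is constant, then $C_\beta=[2\beta-1,1]$, and we take $u=1/2$. The first assertions follow. The two inequalities are trivial for $\beta\notin(0,1)$, and the first otherwise follows from (A.4).

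In both cases $\{\hat f>u\}\subset C_\beta\subset\{\hat f\ge u\}$. Therefore $C_\beta$ and $C'=\{\hat f>q\}$ are nested, and
$$F_x(C_\beta\triangle C')=|F_x(C_\beta)-F_x(C')|\le|F_x(C_\beta)-(1-\alpha)|+F_x(C'\triangle C^*).$$
Since $C'\triangle C^*\subset\{|f-q|\le|e_x|\}$, we obtain (A.5). ∎

**Lemma 2.** *Condition on everything except the calibration sample. Put $\bar\alpha=\alpha\wedge(1-\alpha)$ and*
$$G(\beta)=\beta+\int\hat w(x)\int_{C_\beta(x)}e_x(y)\,dy\,dP(x).$$
*Suppose that $|G(\beta)-\beta|\le|\beta-\alpha|/2$ whenever $s_0\le|\beta-\alpha|<\bar\alpha$. Then*
$$\mathbb E\int(|\hat\beta-\alpha|\wedge1)\,dQ\le C(s_0+n_{ca}^{-1/2}).$$

**Proof.** Let $\Psi(\beta)=n_{ca}^{-1}\sum_iW_i(\mathbf 1\{V_i\le\beta\}-\alpha)$. By (A.4), its mean is $G(\beta)-\alpha$, and its variance is at most $B/n_{ca}$. By (1), $\hat\beta(x)\le\beta$ if and only if $\Psi(\beta)\ge-(1-\alpha)\hat w(x)/n_{ca}$.

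Let $s_0\vee(4\hat w(x)/n_{ca})<s<\bar\alpha$. The event $|\hat\beta(x)-\alpha|>s$ forces one of $\Psi(\alpha\pm s)$ to deviate from its mean by at least $s/4$. Its probability is thus at most $32B/(n_{ca}s^2)$. Integrating in $s$ gives
$$\mathbb E(|\hat\beta(x)-\alpha|\wedge\bar\alpha)\le s_0+4\hat w(x)/n_{ca}+Cn_{ca}^{-1/2}.$$
Now integrate in $x$ and use $\mathbb E_Q\hat w\le B$. ∎

Let $\hat K_k\in[1,\infty]$ be defined as $K_k$, with $P$ replaced by the empirical law $P_n$ of the training covariates. Put $\hat\sigma^2=m\hat K_m/n$.

**Lemma 3.** *We have*
$$|\mathbb E_ce_x(y)|^2\le\frac{C\hat K_m(x)\omega(y)}{n\log n},\qquad\mathbb E_ce_x(y)^2\le C\hat\sigma(x)^2\omega(y).\tag{A.6}$$
*Consequently, $\mathbb E_c\|e_x\|_1\le C\hat\sigma(x)$ and*
$$\mathbb E_cF_x(|f-q|\le|e_x|)\le C\int\Big(1\wedge\frac{\hat\sigma^2\omega}{(f-q)^2}\Big)dy\le CM(x)\hat\sigma(x).\tag{A.7}$$
*Moreover, $\mathbb E\int(1\wedge\hat\sigma^2)\,dP\le C\rho_{\rm sh}^2$.*

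**Proof.** For (A.6), we may assume $\hat K_m(x)<\infty$. Evaluation at $x$ is then a well-defined functional on $\Pi_k\subset L_2(P_n)$ for $k\le m$. Its representer $\hat K_k(x,\cdot)$ has squared norm $\hat K_k(x)\le\hat K_m(x)$.

Put $\tilde f=f-f^{(m)}$, so that $\|\tilde f\|_\infty\le C/(\sqrt n\log n)$. Let a subscript $j$ denote the $j$th Legendre coefficient in $y$. Least squares reproduces $f_j^{(m)}\in\Pi_{m-j}$, so
$$\mathbb E_ce_x=\tilde f_0(x)\psi_0-\tilde f(x,\cdot)+\sum_{j=1}^m\langle\hat K_{m-j}(x,\cdot),\tilde f_j\rangle_{P_n}\psi_j.\tag{A.8}$$
Bessel's inequality gives $\sum_j\|\tilde f_j\|_{P_n}^2\le2\|\tilde f\|_\infty^2$. Cauchy–Schwarz, (A.1) and $m=O(\log n)$ now give the bias bound. The centered part is
$$\xi_x(y)=\frac1{n_{tr}}\sum_i\sum_{j=1}^m\hat K_{m-j}(x,X_i)\psi_j(y)\{\psi_j(Y_i)-f_j(X_i)\}.$$
By orthonormality of the $\psi_j$, its conditional variance is at most $\|f\|_\infty n_{tr}^{-1}\sum_j\hat K_{m-j}(x)\psi_j(y)^2$. This proves (A.6).

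Chebyshev's inequality gives the first bound in (A.7). By the layer-cake formula, the integral there is at most $\int_0^1M\hat\sigma v^{-1/2}dv$.

The last claim uses the leverage argument familiar from [18]. Append an independent $X\sim P$ to the training covariates. Its leverage for regression on $\Pi_m$ is $\hat K_m(X)/(n_{tr}+\hat K_m(X))$, read as $1$ if $\hat K_m(X)=\infty$. The leverages are exchangeable and sum to at most $\dim\Pi_m$. Hence $\mathbb E(1\wedge\hat K_m(X)/n)\le Cm^d/n$, and the claim follows. ∎

Let $\mathsf T_k$ denote the Chebyshev polynomial of degree $k$.

**Lemma 4.** *If $P$ has an almost everywhere positive density on a convex body $\mathcal E$, then $\sup_{\mathcal E}K_k=e^{o(k)}$. Under Assumption 5, $\sup_{\mathcal X}K_m=n^{o(1)}$.*

**Proof.** The inequality of Brudnyi and Ganzburg [19] states that, for $g\in\Pi_k$ and $A\subset\mathcal E$ of positive measure,
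$$\sup_{\mathcal E}|g|\le\mathsf T_k\Big(\frac{1+z}{1-z}\Big)\sup_A|g|,\qquad z=(1-|A|/|\mathcal E|)^{1/d}.$$
Let $p$ be the density of the absolutely continuous part of $P$. If $\mathbb E_Pg^2\le1$, then $A=\mathcal E\cap\{p\ge\varepsilon,\ |g|\le1/\varepsilon\}$ has measure at least $|\mathcal E\cap\{p\ge\varepsilon\}|-\varepsilon$. If $p>0$ almost everywhere on $\mathcal E$, then $z\to0$ as $\varepsilon\to0$, uniformly in $g$. This proves the first claim and case (b).

In case (a), take for $\mathcal E$ a ball containing $\mathcal X$ and fix a small $\varepsilon$. Then $\sup_{\mathcal X}K_m\le C^m$, and $m=o(\log n)$. ∎

Under Assumption 5, the reproducing kernel $K_k(x,x')$ of $\Pi_k\subset L_2(P)$ is therefore defined on all of $\mathcal X^2$, with $K_k(x,x)=K_k(x)$. For a bounded linear functional $\lambda$ on $C(\mathcal Y)$, put
$$h^\lambda_{k,x}(x',y')=\sum_{j=1}^kK_{k-j}(x,x')\lambda(\psi_j)\psi_j(y').$$
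Orthogonality gives
$$\lambda\big(h_{k,x}^\lambda(x,\cdot)\big)=\sum_{j=1}^kK_{k-j}(x)\lambda(\psi_j)^2=\|h^\lambda_{k,x}\|^2.\tag{A.9}$$

**Lemma 5.** *Let Assumption 5 hold, and put $\varepsilon_n=n^{-0.45}$. There are training events $\Omega_n\subset\Omega_n^0$ of probability $1-O(n^{-2})$, with $\Omega_n^0$ determined by the covariates, such that the following hold.*

*(1) On $\Omega_n^0$, $\hat K_m\le2K_m$. On $\Omega_n$, $\sup_x\|e_x\|_{C^1}\le\varepsilon_n$.*

*(2) On $\Omega_n$, with $h=h_{m,x}^\lambda$ and $\lambda$ of bounded norm,*
$$\lambda(\xi_x)=\frac1{n_{tr}}\sum_i\{h(X_i,Y_i)-\mathbb E(h\mid X_i)\}+O(n^{-2/3}).$$

*(3) The variable $A=\int\hat w(x)\int_{C^*(x)}e_x\,dy\,dP(x)$ satisfies $\mathbb E[|A|\mathbf 1_{\Omega_n}]=o(\rho_{\rm cov})$.*

**Proof.** Choose nested orthonormal bases $\mathbf u_k$ of $\Pi_k\subset L_2(P)$, with empirical Gram matrices $\hat G_k$. Put
$$\zeta_j=n_{tr}^{-1}\sum_i\mathbf u_{m-j}(X_i)\{\psi_j(Y_i)-f_j(X_i)\}.$$
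All dimensions and all summands are $n^{o(1)}$, by Lemma 4. By Hoeffding's inequality, $\|\hat G_m-I\|_{\rm op}+\max_j|\zeta_j|\le n^{-1/2+o(1)}$ on an event $\Omega_n$ of the stated probability. Let $\Omega_n^0=\{\|\hat G_m-I\|_{\rm op}\le n^{-1/3}\}$.

We have $\hat K_m=\mathbf u_m^\top\hat G_m^{-1}\mathbf u_m$, and the $j$th coefficient of $\xi_x$ is $\mathbf u_{m-j}(x)^\top\hat G_{m-j}^{-1}\zeta_j$. On $\Omega_n$ this coefficient is at most $n^{-1/2+o(1)}$ in absolute value. Replacing the Gram matrix by $I$ changes it by at most $n^{-5/6+o(1)}$, which gives (2). Markov's polynomial inequality, (A.3) and (A.8) give (1).

For (3), work on $\Omega_n^0$. By (A.6) and Cauchy–Schwarz, $|\mathbb E_cA|\le C\rho_{\rm cov}/\sqrt{\log n}$. Also
$$A-\mathbb E_cA=\sum_j\mathbf a_j^\top\hat G_{m-j}^{-1}\zeta_j,\qquad \mathbf a_j=\int\hat w\,\mathbf 1_{C^*}\,\mathbf u_{m-j}\psi_j\,d\nu.$$
Bessel's inequality gives $\sum_j|\mathbf a_j|^2\le2B$. As in Lemma 3, the conditional variance is at most $\|f\|_\infty n_{tr}^{-1}\sum_j\mathbf a_j^\top\hat G_{m-j}^{-1}\mathbf a_j=O(1/n)$. ∎

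For a regular density on $\mathcal Y$, define
$$\lambda_0(e)=\int_{C^*}e,\qquad\lambda_r(e)=\frac{e(y_r)-\sum_i\theta_ie(y_i)}{\gamma_r}-\frac{\theta_r}q\lambda_0(e),\quad1\le r\le J.$$
The next lemma is an endpoint expansion of the kind used in [9].

**Lemma 6.** *Let $g_0\in C^2(\mathcal Y)$ be a regular density. The following hold uniformly over densities $g$ in a small $C^1$-neighborhood of $g_0$ with $\|g''\|_\infty$ bounded.*

*(1) The density $g$ is regular with the same $J$, its margin constant is bounded, and $q,y_r,\gamma_r$ are continuous in $g$.*

*(2) Let $\int e=0$, and let $\varepsilon=\|e\|_{C^1}$ be small. The upper level set of $g+e$ with $(g+e)$-mass $1-\alpha$ is obtained from the oracle set of $g$ by moving each $y_r$ outward by $\lambda_r(e)+O(\varepsilon^2)$.*

*In particular, if every $x$ is regular for $f$, then $M$ is bounded uniformly over $\mathcal X$ and $\mathcal U_n$.*

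**Proof.** Let $q_0$ be the level of $g_0$. Choose disjoint closed intervals $I_r\subset(-1,1)$ around its crossing points, with $|g_0'|\ge c$ on them and $|g_0-q_0|\ge c$ off them. For $h$ close to $g_0$ in $C^1$ and $u$ close to $q_0$, the equation $h=u$ has one simple solution in each $I_r$ and no others.

The mass $\int_{\{h>u\}}h$ has derivative $-u\sum1/|h'|$ in $u$, summed over these solutions, and this is bounded away from zero. The solutions and the mass are Lipschitz in $h$ for the supremum norm. Hence the level of mass $1-\alpha$, and its crossing points, are Lipschitz in $h$. The set in the definition of $M$ has measure $O(s)$ inside the $I_r$ and $O(1\wedge s^4)$ outside them. This proves (1).

In (2), the level therefore changes by $\delta_0=O(\varepsilon)$, and the outward displacements are $\delta_r=O(\varepsilon)$. Expanding the crossing equations and the mass constraint gives
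$$-\gamma_r\delta_r+e(y_r)=\delta_0+O(\varepsilon^2),\qquad q\sum_{r=1}^J\delta_r+\lambda_0(e)=O(\varepsilon^2).$$
Solving yields $\delta_r=\lambda_r(e)+O(\varepsilon^2)$.

Finally, (A.3) shows that $\{f(\cdot|x):x\in\mathcal X\}$ is compact in $C^1$ and that members of $\mathcal U_n$ approach $f$ in $C^2(\mathcal Y)$ uniformly in $x$. The last claim follows by a finite covering. ∎

We next show that polynomial kernels concentrate near the diagonal, with no smoothness condition on $P$. This is an averaged form of the Nevai condition [20]; related variance bounds appear in [21]. Put $U_k(x)=\int|x-x'|^2K_k(x,x')^2dP(x')$ and
$$\mathcal A_k(L)=\Big\{x:\ K_k+\sum_{j\le k}U_j+kU_k+\sqrt k\,(K_k-K_{k-\lfloor\sqrt k\rfloor})\le Lk^d\Big\}.$$
Write $\operatorname{Var}_c(h)=\mathbb E\operatorname{Var}(h(X,Y)\mid X)$, computed in group $a$.

**Lemma 7.** *Let Assumption 5 hold.*

*(1) We have $\mathbb E_PU_k\le C(k+1)^{d-1}$ and $\mathbb E_P(K_k-K_j)\le C(k-j)k^{d-1}$ for $0\le j<k$. Consequently, $P(\mathcal A_k(L)^c)\le C/L$.*

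*(2) Fix $L$ and a regular $x$, and let $k\to\infty$ through values with $x\in\mathcal A_k(L)$. Put $h_r=h_{k,x}^{\lambda_r}$. For $r\ge1$,*
$$\|h_r\|^2=v_rS_k+o(k^{d+1}),\qquad\operatorname{Var}_c(h_r)=qv_rS_k+o(k^{d+1}).$$
*If $f>0$, then also $\int h_r^2/f\,d\nu=v_rS_k/q+o(k^{d+1})$. Further,*
$$\operatorname{Var}_c(h_0)=\alpha(1-\alpha)K_k+o(k^d),$$
*and, for continuous $\chi$ on $\mathcal X$,*
$$\int\chi(x')K_k(x,x')^2dP(x')=\chi(x)K_k(x)+o(k^d).\tag{A.10}$$

**Proof.** (1) The integral $\mathbb E_PK_k$ is the dimension of $\Pi_k$ in $L_2(P)$, whose increments are at most $\binom{k+d-1}{d-1}$. Let $\mathsf P$ be the projection onto $\Pi_k$, and let $\mathsf M$ be multiplication by $x_i$. The kernel $(x_i-x_i')K_k(x,x')$ represents
$$\mathsf{MP}-\mathsf{PM}=\mathsf W-\mathsf W^*,\qquad\mathsf W=(I-\mathsf P)\mathsf{MP}.$$
The operator $\mathsf W$ has bounded norm and vanishes on $\Pi_{k-1}$ and on $\Pi_k^\perp$. Its rank, and hence its squared Hilbert–Schmidt norm, is $O((k+1)^{d-1})$. Summing over $i$ bounds $\mathbb E_PU_k$. Markov's inequality completes (1).

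(2) Equation (A.10) follows from $K_k=O(k^d)$, $U_k=O(k^{d-1})$ and the bound $|\chi(x')-\chi(x)|\le\varepsilon+C_\varepsilon|x'-x|^2$.

Let $h_{[y]}$ correspond to evaluation at an interior point $y$. With $K_j=0$ for $j<0$ and $D_j=K_j-K_{j-1}$,
$$h_{[y]}(x',y')=\sum_{j=0}^{k-1}D_j(x,x')L_{k-j}(y,y').$$
The functions $D_j(x,\cdot)$ are orthogonal with squared norms $D_j(x,x)$, and $\sum_{j<k}(k-j)D_j(x,x)=S_k(x)$. Thus (A.2) gives
$$\langle h_{[y]},h_{[z]}\rangle=\mathbf 1\{y=z\}\omega(y)S_k+o(k^{d+1}),\qquad\int(y'-y)^2h_{[y]}^2d\nu=O(k^d).$$
The original expression for $h_{[y]}$ and (A.1) give
$$\int|x'-x|^2h_{[y]}^2d\nu=\sum_{j=1}^k\psi_j(y)^2U_{k-j}(x)=O(k^d).$$
So the measures $k^{-d-1}h_{[y]}^2\,d\nu$ have bounded mass and concentrate at $(x,y)$. For continuous $\chi$ on $\mathcal X\times\mathcal Y$, it follows that $\|(\chi-\chi(x,y))h_{[y]}\|^2=o(k^{d+1})$, and therefore
$$\langle\chi h_{[y]},h_{[z]}\rangle=\mathbf 1\{y=z\}\chi(x,y)\omega(y)S_k+o(k^{d+1}).\tag{A.11}$$
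Splitting the inner integral at $|y'-y|=\eta$ and using Cauchy–Schwarz gives
$$\int\Big(\int|h_{[y]}|\,dy'\Big)^2dP\le C\eta k^{d+1}+C\eta^{-2}k^d .$$
As $\eta$ is arbitrary, the conditional mean of $h_{[y]}$ has second moment $o(k^{d+1})$.

By (A.9), $\|h_0\|^2\le2K_k=O(k^d)$. Hence $h_r$ equals $\gamma_r^{-1}\sum_i(\mathbf 1\{i=r\}-\theta_i)h_{[y_i]}$ up to a negligible term. Apply (A.11) with $\chi=1$, $f$ and $1/f$, using $f(y_i|x)=q$. This proves the claims for $r\ge1$.

Finally, the squared distance from $h_0$ to $K_k(x,x')\{\mathbf 1_{C^*(x)}(y')-|C^*(x)|/2\}$ is
$$\sum_{j\ge1}\lambda_0(\psi_j)^2(K_k-K_{k-j})\le2(K_k-K_{k-\lfloor\sqrt k\rfloor})+K_k\sum_{j>\sqrt k}\lambda_0(\psi_j)^2=o(k^d).$$
Now apply (A.10) with $\chi(x')=F_{x'}(C^*(x))\{1-F_{x'}(C^*(x))\}$. ∎

The last lemma is a Bayes form of the Hájek–Le Cam bound. Let $N$ be standard normal, with distribution function $\Phi$.

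**Lemma 8.** *Let $g_n$ be conditional densities that are uniformly bounded away from zero. Let $u_n$ satisfy $\int u_n\,dy=0$, $\|u_n\|_\infty=o(\sqrt n)$ and $\int u_n^2/g_n\,d\nu\to1$. Fix $\tau,b>0$. For any estimators $\hat s_n$ based on $n$ observations from $(g_n+\tau su_n/\sqrt n)\,d\nu$,*
$$\liminf_n\int_{-b}^b\mathbb E_s|\hat s_n-s|\,d\Phi(s)\ge c(\tau,b):=\mathbb E\Big(\frac{|N|}{\sqrt{1+\tau^2}}\wedge b\Big)-b\,\mathbb P(|N|>b).$$

**Proof.** Under $s=0$, $\Delta_n=n^{-1/2}\sum_i(u_n/g_n)(X_i,Y_i)$ converges in law to $N$ by Lindeberg's theorem. Also $n^{-1}\sum_i(u_n/g_n)^2(X_i,Y_i)\to1$ in probability. The log-likelihood ratio is therefore $\tau s\Delta_n-\tau^2s^2/2+o_p(1)$.

Truncate the loss at $b$ and the likelihood ratio at $H$, and minimize over the estimate for each sample. By bounded convergence, the lower limit is at least
$$\mathbb E\inf_z\int_{-b}^b(|z-s|\wedge b)\big(e^{\tau sN-\tau^2s^2/2}\wedge H\big)d\Phi(s).$$
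Let $H\to\infty$; the truncation error vanishes uniformly in $z$. Extending the integral to $\mathbb R$ costs at most $b\,\mathbb P(|N|>b)$. The result is the Bayes risk in a normal model with posterior variance $(1+\tau^2)^{-1}$. By Anderson's lemma it equals the first term of $c(\tau,b)$. ∎

### A.2 Proof of Theorem 1

Assumption 6 implies that $\mathbb E_QM<\infty$ and that $P$-almost every $x$ is regular. By Lemma 7 and $Q\ll P$,
$$\sup_kQ(\mathcal A_k(L)^c)\to0\quad\text{as }L\to\infty.\tag{A.12}$$

**Part (i).** *Step 1: calibration is negligible.* Work on $\Omega_n$. For $\beta\ge\alpha/2$, we have $f\ge\alpha/8$ on $C_\beta\cup C^*$. Thus (A.5) gives
$$|C_\beta(x)\triangle C^*(x)|\le CM(x)(\varepsilon_n+|\beta-\alpha|).\tag{A.13}$$
For $\beta<\alpha/2$ this bound is trivial. Cauchy–Schwarz and $\mathbb E_PM<\infty$ now yield
$$|G(\beta)-\beta-A|\le\varepsilon_n\big(2B\,\mathbb E_P|C_\beta\triangle C^*|\big)^{1/2}\le C\varepsilon_n(\varepsilon_n+|\beta-\alpha|)^{1/2}.$$
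The right side is at most $|\beta-\alpha|/4$ when $|\beta-\alpha|\ge n^{-0.6}$. Apply Lemma 2 with $s_0=4|A|+n^{-0.6}$ on $\Omega_n$ and $s_0=1$ otherwise. By Lemma 5(3) and Assumption 4,
$$\mathbb E\int(|\hat\beta-\alpha|\wedge1)\,dQ=o(\rho_{\rm cov}).$$
The sets $C_\beta$ are nested, and on $\Omega_n$ we have $f\le2\hat f$ on $C_{\alpha/2}$. Hence $F_x(C_\beta\triangle C_\alpha)\le C(|\beta-\alpha|\wedge1)$ for every $\beta$. Replacing $\hat C$ by $C_\alpha$ therefore changes each risk by $o(\rho_{\rm cov})$.

*Step 2: the risks at a point.* Fix a regular $x$, and consider those $n$ for which $x\in\mathcal A_m(L)$. On $\Omega_n$, Lemma 6, (A.4) and (A.13) give
$$F_x(C_\alpha\triangle C^*)=q\sum_{r=1}^J|\lambda_r(e_x)|+O_x(\varepsilon_n^2),\qquad F_x(C_\alpha)-(1-\alpha)=-\lambda_0(e_x)+O(M(x)\varepsilon_n^2).\tag{A.14}$$
By (A.6), the bias contributes $o(\rho_{\rm cov})$ to each $\lambda_r(e_x)$.

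The mean central limit theorem [22] bounds the Wasserstein distance from a standardized sum of $l$ i.i.d. centered variables $Z_i$ to $N$ by $\mathbb E|Z_1|^3/(\sigma^3\sqrt l)$, where $\sigma^2=\mathbb EZ_1^2$. In particular,
$$\Big|\mathbb E\big|l^{-1/2}\textstyle\sum_iZ_i\big|-\sigma\sqrt{2/\pi}\Big|\le\|Z_1\|_\infty/\sqrt l .$$
The summands in Lemma 5(2) are bounded by $n^{o(1)}$. Hence, for $0\le r\le J$,
$$\mathbb E\big[|\lambda_r(e_x)|\mathbf 1_{\Omega_n}\big]=\sqrt{2\operatorname{Var}_c(h_r)/(\pi n_{tr})}+o(\rho_{\rm cov}).$$
By Lemma 7 and $n_{tr}/n\to1$, the two expected losses at $x$ are
$$\kappa\sqrt{2S_m/(\pi n)}+o(\rho_{\rm sh})\qquad\text{and}\qquad\sqrt{2\alpha(1-\alpha)K_m/(\pi n)}+o(\rho_{\rm cov}).\tag{A.15}$$

*Step 3: integration.* Divide each expected loss, and each leading term in (A.15), by the corresponding rate. All four quotients are at most $CM\sqrt{K_m/m^d}$, with $C$ independent of $x$. For shape, use (A.5), (A.7), Lemma 5(1), $\kappa\le CM$ and $S_m\le mK_m$. For coverage, use (A.14), (A.6), Lemma 5(2) and $\|h_0\|^2\le2K_m$.

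On $\mathcal A_m(L)$ this bound is at most $CM\sqrt L$, so dominated convergence applies to (A.15). The contribution of the complement tends to zero as $L\to\infty$, uniformly in $n$, by (A.12) and uniform integrability. This proves (i).

**Part (ii).** *Step 1: the prior.* Fix a small $\eta>0$ and $\tau,b$ with $c(\tau,b)>0$. Put $k=\lfloor(1-2\eta)m\rfloor$ and $k'=\lfloor(1-\eta)m\rfloor$. Let $\mathcal W$ consist of the restrictions to $\mathcal X\times\mathcal Y$ of those $h\in\mathcal P_{k'}$ with $\int h\,dy=0$. Equip it with the norm $\|h\|_I^2=\int h^2/f\,d\nu$. Let $Z$ be standard Gaussian in $\mathcal W$, and set
$$g_Z=f+\tau Z/\sqrt n,\qquad\mathcal G_n=\{\|Z\|_I\le(\log n)^{d+2}\}.$$
By Lemma 4, (A.1) and Markov's polynomial inequality, $\|h\|_\infty+\|\partial_yh\|_\infty\le n^{o(1)}\|h\|_I$ on $\mathcal W$. Monotonicity of $\varphi(j)/j$ and minimality of $m$ give
$$e^{\varphi(k')}\le e^{k'\varphi(m-1)/(m-1)}\le n^{(1-\eta)/2+o(1)}.\tag{A.16}$$
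Since $\|h\|_\varphi\le(1+e^{\varphi(k')})\|h\|_\infty$ on $\mathcal W$, we have $g_Z\in\mathcal U_n$ on $\mathcal G_n$.

Let $\mathcal B_{\rm sh}(x)$ and $\mathcal B_{\rm cov}(x)$ be the expected losses of $\tilde C$ at $x$ under $g_Z$, integrated over $Z$ on $\mathcal G_n$. Their $Q$-integrals are lower bounds for the two suprema.

For a unit vector $u\in\mathcal W$, write $Z=Z^\perp+su$, where $s$ is standard normal and independent of $Z^\perp$. The event $\|Z^\perp\|_I\le(\log n)^{d+2}-b$ has probability tending to one, since $\dim\mathcal W=O((\log n)^{d+1})$. Together with $|s|\le b$, it implies $\mathcal G_n$. Given such a $Z^\perp$, Lemma 8 applies with $g_n=f+\tau Z^\perp/\sqrt n$. Its conclusion is uniform in $Z^\perp$, because it holds along arbitrary sequences. We may choose a different $u$ for each $x$ and each term of the loss, since the prior does not change.

*Step 2: shape.* Fix a regular $x$, and consider those $n$ for which $x\in\mathcal A_k(L)$. Given a small $\delta>0$, choose disjoint closed intervals $I_r$ around the $y_r$ on which $f(\cdot|x)>q-\delta/2$. On $\mathcal G_n$, Lemma 6 shows that the shape loss at $x$ under $g_Z$ is at least
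$$(q-\delta)\sum_{r=1}^J\Big|\,|\tilde C(x)\cap I_r|-|C^*(x)\cap I_r|-\frac\tau{\sqrt n}\lambda_r(Z(x,\cdot))\Big|-O(\varepsilon_n^2),$$
where $C^*$ and $\lambda_r$ refer to $f$.

For the $r$th term take $u_r=h_r/\|h_r\|_I$, with $h_r=h_{k,x}^{\lambda_r}$; omit the term if $h_r=0$. Given $Z^\perp$, the term has the form $\tau n^{-1/2}\lambda_r(u_r(x,\cdot))\,|\hat s-s|$ for a statistic $\hat s$. By (A.9) and Lemma 7,
$$\lambda_r(u_r(x,\cdot))=\|h_r\|^2/\|h_r\|_I=\sqrt{qv_rS_k}+o(k^{(d+1)/2}).$$
This remains valid along subsequences on which $v_rS_k=o(k^{d+1})$, because the two norms are uniformly equivalent. Apply Lemma 8 and let $\delta\to0$ to obtain
$$\mathcal B_{\rm sh}(x)\ge\tau c(\tau,b)\,\kappa\sqrt{S_k/n}-o(\rho_{\rm sh}).\tag{A.17}$$

*Step 3: coverage.* Now $\delta_n:=\mathbb E_Q\mathcal B_{\rm sh}\to0$. Restrict further to $\mathcal B_{\rm sh}(x)\le\sqrt{\delta_n}$, which removes a set of vanishing $Q$-measure. Fix a nonzero polynomial $v(y)$ with $\int v=0$, and let $u$ be the normalization of $K_k(x,x')v(y')$. For large $n$ it belongs to $\mathcal W$, and $\sup_y|u(x,y)|\le C_v\sqrt{K_k(x)}$.

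Given $Z^\perp$ and $|s|\le b$,
$$\int_{\tilde C(x)}g_Z\,dy-(1-\alpha)=\Theta+\frac{\tau s}{\sqrt n}\lambda_0(u(x,\cdot))+O\big(\rho_{\rm cov}\,|\tilde C(x)\triangle C^*(x)|\big),$$
where $\Theta=\int_{\tilde C(x)}g_n\,dy-(1-\alpha)$ is a statistic. Since $f>0$, Lemma 6 bounds $|\tilde C(x)\triangle C^*(x)|$ by a constant times the shape loss under $g_Z$, plus $o(1)$. The remainder therefore has integrated expectation $o(\rho_{\rm cov})$.

By (A.10),
$$|\lambda_0(u(x,\cdot))|=\sqrt{K_k}\;\frac{|\int_{C^*}v|}{(\int v^2/f(y|x)\,dy)^{1/2}}+o(k^{d/2}).$$
The fraction tends to $\sqrt{\alpha(1-\alpha)}$ as $v$ approaches the mean-zero function $f(\cdot|x)(\mathbf 1_{C^*}-1+\alpha)$ in $L_2(\mathcal Y)$. Lemma 8 thus yields
$$\mathcal B_{\rm cov}(x)\ge\tau c(\tau,b)\sqrt{\alpha(1-\alpha)K_k/n}-o(\rho_{\rm cov}).\tag{A.18}$$

*Step 4: integration.* In (A.17) and (A.18), consider the positive part of the leading term minus the left side, divided by the rate. On the retained sets it tends to zero pointwise and is at most $CM\sqrt L$. Dominated convergence, (A.12) and uniform integrability show that both inequalities hold after integration over $Q$.

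By Lemma 7(1), $(S_m-S_k)/m^{d+1}$ and $(K_m-K_k)/m^d$ have $P$-means $O(\eta)+o(1)$. They are therefore small in $Q$-probability when $\eta$ is small. By uniform integrability, the normalized cost of replacing $k$ by $m$ vanishes as $\eta\to0$. Finally,
$$\lim_{\tau\to\infty}\lim_{b\to\infty}\tau c(\tau,b)=\sqrt{2/\pi},$$
and $\Gamma_{\rm sh}/\rho_{\rm sh}$ and $\Gamma_{\rm cov}/\rho_{\rm cov}$ are bounded. This proves (ii).

**Part (iii).** It suffices to repeat the proof of (i) along an arbitrary sequence of true densities $g_n\in\mathcal U_n$. Their $\varphi$-norms are bounded, so Lemmas 1–5 hold uniformly. By Lemma 6, their margin constants are uniformly bounded. At each $x$, their quantities $q,y_r,\gamma_r$ converge to those of $f$, and the remainders in (A.14) are uniform along the sequence.

Lemma 7(2) also holds along the sequence, with the limits computed at $f$. Indeed, $g_n\to f$ uniformly, and the estimates for $h_{[y]}$ are uniform over separated points in a compact subset of $(-1,1)$. The indicators of the oracle sets converge in $L_2(\mathcal Y)$, so by (A.9) $h_0$ changes by $o(m^{d/2})$ in norm. Steps 1–3 of part (i) therefore apply with the same leading terms. ∎

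### A.3 Proof of Corollary 1

We need an $L_1$ form of the Christoffel asymptotics; for pointwise results with continuous weights see [23]. Let $d\mu=\omega_d\,dx$, $\varrho=dP/d\mu$ and $N_k=\binom{k+d}d$. Let $K_k^\mu$ be the kernel for $\mu$.

The orthonormal polynomials for $\mu$ are products of normalized Chebyshev polynomials, whose squares at $x_i=\cos\vartheta_i$ are $1$ or $1+\cos2j\vartheta_i$. Hence $K_k^\mu(x)\le2^dN_k$. At an interior point, the partial sums of $\cos2j\vartheta_i$ are bounded, so expanding the products gives $K_k^\mu(x)=N_k+O_x(k^{d-1})$.

The operators
$$\mathsf A_k\chi(x)=N_k^{-1}\int K_k^\mu(x,x')^2\chi(x')\,d\mu(x')$$
have norm at most $2^d$ on $L_1(\mu)$. By Lemma 7(1), applied to $\mu$, we have $\mathsf A_k\chi\to\chi$ in $L_1(\mu)$ for continuous $\chi$. By density, the same holds for $\chi=\varrho$.

Using $K_k^\mu(x,\cdot)$ as a test polynomial in the definition of $K_k(x)$ gives
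$$\frac{\varrho K_k}{N_k}\ge\frac{\varrho\,(K_k^\mu/N_k)^2}{\mathsf A_k\varrho}\to1\quad\text{in }\mu\text{-measure}.$$
The left side is nonnegative and has $\mu$-integral one, so it converges to $1$ in $L_1(\mu)$. Consequently, in $L_1(P)$,
$$\frac{K_m}{m^d}\to\frac{\omega_d}{d!\,p},\qquad\frac{S_m}{m^{d+1}}\to\frac{\omega_d}{(d+1)!\,p}.$$
These limits hold in $Q$-probability, and Assumption 6 permits passage to the expectations. ∎

### A.4 Proof of Theorem 2

By (A.4), $|G(\beta)-\beta|\le D:=\int\hat w\,(1\wedge\|e_x\|_1)\,dP$. Lemma 3 and Cauchy–Schwarz give $\mathbb ED\le C\rho_{\rm sh}$. Applying Lemma 2 with $s_0=2D$, and then Lemmas 1 and 3, we obtain
$$R_{\rm cov}\le C\,\mathbb E\!\int(1\wedge\hat\sigma)\,dQ+C\rho_{\rm sh},\qquad R_{\rm sh}\le C\,\mathbb E\!\int M(1\wedge\hat\sigma)\,dQ+C\rho_{\rm sh}.\tag{A.19}$$

**Parts (i) and (ii).** If $Q\ll P$, apply Cauchy–Schwarz and the last claim of Lemma 3 to (A.19). Under Assumption 5(a), Lemmas 4 and 5 give $\sup_x\hat\sigma\le n^{-1/2+o(1)}$ with probability $1-O(n^{-2})$. This proves (ii).

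In both cases, $\hat\sigma(X)\to0$ in probability for an independent $X\sim Q$. Hence $R_{\rm cov}\to0$. If $f(\cdot|x)$ is nonconstant, the middle integral in (A.7) is bounded by $2$ and tends to zero with $\hat\sigma$. Bounded convergence and (A.5) give $R_{\rm sh}\to0$.

**Part (iii), upper bound.** We recall the argument for the growth bound of Rivlin and Shapiro [24]. Suppose a nonzero linear form has range $[c-h,c+h]$ on $\mathcal E$. Its value at $x\in\operatorname{supp}Q$ is at most $c+\Lambda h$, which is its maximum on the convex set $\frac{1+\Lambda}2\mathcal E+\frac{1-\Lambda}2\mathcal E$. By separation, $x=\frac{1+\Lambda}2z_1+\frac{1-\Lambda}2z_2$ for some $z_1,z_2\in\mathcal E$.

Restrict $g\in\Pi_m$ to the line $s\mapsto\frac{1+s}2z_1+\frac{1-s}2z_2$. Chebyshev's extremal inequality gives $|g(x)|\le\mathsf T_m(\Lambda)\sup_{\mathcal E}|g|$. By Lemma 4,
$$\sup_{\operatorname{supp}Q}\sqrt{K_m}\le e^{o(m)}\big(\Lambda+\sqrt{\Lambda^2-1}\big)^m.$$
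Now use Lemma 5(1) and (A.19). Uniformity over $\mathcal U_n$ follows from Lemma 6.

**Part (iii), lower bound.** If $\Lambda>1$, fix $\Lambda'\in(1,\Lambda)$ and an affine $\ell$ with $|\ell|\le1$ on $\mathcal E$ and $Q(\ell\ge\Lambda')>0$. If $\Lambda=1$, take $\Lambda'=1$ and $\ell\equiv1$.

At a regular $x$, the indicator of $C^*(x)$ is not almost everywhere constant. Hence there is a fixed $j\ge1$ such that $\int_{C^*(x)}\psi_j\ne0$ on a set $\mathcal S\subset\{\ell\ge\Lambda'\}$ of regular points with $Q(\mathcal S)>0$. For $k=\lfloor(1-2\eta)m\rfloor$, put
$$g=f+n^{-1/2}\,\mathsf T_k(\ell(x))\,\psi_j(y).$$
On $\mathcal X$ we have $|\mathsf T_k(\ell)|\le C^m=n^{o(1)}$, so $g\in\mathcal U_n$ by (A.16). On $\mathcal E$ we have $|\mathsf T_k(\ell)|\le1$, so the two sample laws have bounded Kullback–Leibler divergence. Both densities are bounded below, and Le Cam's two-point inequality gives
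$$R_{\rm sh}(\tilde C,f)+R_{\rm sh}(\tilde C,g)\ge c\,\mathbb E_Q|C_f^*\triangle C_g^*|.$$
For $x\in\mathcal S$ and large $n$, both oracle sets have mass $1-\alpha$ under their own densities. Thus
$$\|f\|_\infty|C_f^*\triangle C_g^*|\ge\Big|\int_{C_g^*}(f-g)\,dy\Big|\ge n^{-1/2}\,\mathsf T_k(\Lambda')\Big|\int_{C_g^*}\psi_j\Big|.$$
By Lemma 6, the last integral has a nonzero limit. Fatou's lemma gives the lower bound $c\,n^{-1/2}(\Lambda'+\sqrt{\Lambda'^2-1})^k$. Let $\eta\to0$ and $\Lambda'\to\Lambda$. ∎

### A.5 Proof of Proposition 1

An element $g$ of a Gaussian RKHS is the restriction of an entire function on $\mathbb C^{d+1}$ that satisfies $|g(z)|\le Ce^{c|z|^2}$ and vanishes at infinity on $\mathbb R^{d+1}$ [25]. Apply Cauchy's estimate to $s\mapsto g(sz)$ on the circle $|s|=\sqrt k$. It bounds the homogeneous Taylor term of degree $k$ by $C(C'/k)^{k/2}$ on $\mathcal X\times\mathcal Y$. The distance from $g$ to $\mathcal P_k$ is therefore at most
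$$\exp\{-\tfrac12k\log k+O(k)\}=O(e^{-\varphi_G(k)}).$$

The second claim rests on the absence of constants from Gaussian spaces, noted in [25]. The function $x\mapsto\int_{\mathcal Y}g(x,y)\,dy$ is real analytic on $\mathbb R^d$ and vanishes at infinity. If it equaled one on a set of positive measure, it would equal one everywhere, which is impossible. ∎
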